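# Multicalibration with Bounded Group Membership: Means, Variances, and Class Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of jointly multicalibrating $q$ expectations when the collection of groups may be infinite, but each individual belongs to at most $d$ of them. For expected calibration error $\varepsilon$ and fixed $q\ge1$, $d\ge2$, it is $\varepsilon^{-2-\kappa}$ up to logarithmic factors, where
$$\frac1\kappa=\frac1q+\frac1{d-1}.$$
In particular, mean-conditioned variance multicalibration takes $\tilde\Theta(\varepsilon^{-4d/(d+1)})$ samples. For every fixed $d$, these rates are polynomially better than the rate $\varepsilon^{-(q+2)}$ that is optimal for unrestricted groups. Our predictor is randomized, and we show that this is necessary: for every $d\ge3$, learning a deterministic predictor takes polynomially more samples. For $d\le3$ we find the deterministic exponent exactly.

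## 1 Introduction

Suppose that a national health service forecasts the mean and variance of each patient's length of stay. It wants the forecasts to be calibrated nationally, within each hospital, and within each primary diagnosis. This is a request for *multicalibration* [13] on thousands of intersecting groups. Yet each patient belongs to only three of them. How much does this structure help?

Gupta, Jung, Noarov, Pai and Roth [12, Appendix B] isolated this condition. They showed that if every individual lies in at most $d$ groups, then the term $\log|\mathcal G|$ in their $T$-round online bounds can be replaced by $\log(dT)$. Their error measure is the largest bias in a single bucket of predictions, and $d$ enters their bounds only through a logarithm.

We study the *expected calibration error*, which adds up the biases over all predicted values. Two extremes are understood in the batch setting.

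**Disjoint groups.** If $d=1$, we can predict each group's empirical average. This takes $O(\varepsilon^{-2})$ samples for any fixed number of statistics.

**Unrestricted groups.** Means take $\tilde\Theta(\varepsilon^{-3})$ samples [5], and $q$ statistics predicted jointly take $\tilde\Theta(\varepsilon^{-(q+2)})$ [16]. Asking for a variance along with the mean thus costs another factor of $1/\varepsilon$.

We ask what lies between these extremes, and how the number of groups per individual interacts with the number of statistics.

### 1.1 Our Results and Techniques

We consider labels in a set $\mathcal Y\subseteq[0,1]^q$ of affine dimension $q$. This covers the mean and variance of a bounded outcome ($q=2$) and the probabilities of $q+1$ classes. Let $N(\varepsilon)$ and $N^{\det}(\varepsilon)$ be the sample complexities of learning randomized and deterministic predictors when each individual is in at most $d$ groups. Throughout, $q\ge1$ and $d\ge2$ are fixed, and $D=d-1$.

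**Theorem 1.1.** *Let $\kappa=qD/(q+D)$. Then*
$$\Omega(\varepsilon^{-2-\kappa})\le N(\varepsilon)\le\tilde O(\varepsilon^{-2-\kappa}).$$

**Theorem 1.2.** *Let*
$$\kappa_-=\frac{q}{q+D-1}\Big(D-\frac1{q+1}\Big),\qquad \kappa_+=q\Big(1-\Big(\frac q{q+1}\Big)^{D}\Big).$$
*Then $\Omega(\varepsilon^{-2-\kappa_-})\le N^{\det}(\varepsilon)\le\tilde O(\varepsilon^{-2-\kappa_+})$.*

We have $\kappa_-=\kappa_+$ for $d\le3$. Moreover,
$$\kappa_--\kappa=\frac{q^2(D-1)}{(q+1)(q+D)(q+D-1)},$$
so randomization saves a polynomial factor exactly when $d\ge3$. The table lists some of the resulting exponents of $1/\varepsilon$.

| | $d=2$ | $d=3$ | $d=3$, deterministic | $d=4$ | $d\to\infty$ |
|---|---|---|---|---|---|
| Mean | 5/2 | 8/3 | 11/4 | 11/4 | 3 |
| Mean and variance, or 3 classes | 8/3 | 3 | 28/9 | 16/5 | 4 |
| First 3 moments, or 4 classes | 11/4 | 16/5 | 53/16 | 7/2 | 5 |

The randomized exponent is symmetric in $q$ and $d-1$. In the hospital example, it says that means and variances together cost what means alone cost for unrestricted groups.

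**The General Strategy.** Each distinct value that a predictor uses costs about $\varepsilon^{-2}$ samples, so we want to use few values. Rounding to a coarse grid is harmless on small groups, but it biases large ones. We avoid this bias by pairing individuals who share their large groups. Both predictions then move at random along the segment between them, until one coordinate lies on the grid. The move can be chosen to keep the shared groups exactly calibrated.

For scalar labels one move is enough. The difficulty for $q\ge2$ is that a move fixes only one coordinate, and later partners must agree on the coordinates already fixed. This multiplies the number of pools from which partners are drawn, and each pool has a statistical cost. We compensate by gradually requiring partners to share fewer groups, which in turn forces finer grids. The exponent $\kappa$ comes from balancing these two effects.

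**Limitations.** Our bounds concern samples, and the learners as described take exponential time. We do not determine the deterministic exponent for $d\ge4$. We also leave open two other prediction types from [12]: intervals, and a mean paired with a single central moment of order above two.

### 1.2 Additional Related Work

Multicalibration is due to Hébert-Johnson et al. [13], and Jung et al. [15] extended it to moments. Our learner starts from the method of [12], which combines a soft-max surrogate loss, a per-round minimax argument going back to Fudenberg and Levine [10], and an online-to-batch conversion. We add a standard second-order correction [3] and use the output as an indistinguishable stand-in for the labels, in the sense of Dwork et al. [7]. Our pairing move is a mean-preserving contraction, a classical notion [2, 8].

The closest results are those of Collina et al. [5] for scalar properties and Lu et al. [16] for several statistics at once. Collina et al. also note that a constant *number* of groups permits the rate $\varepsilon^{-2}$. We follow their idea, also used online in [4], of letting groups represent threshold functions so that calibration forces accuracy. Our final step is an Assouad-type argument [1]. Gibbs and Tibshirani [11] earlier proved an $\varepsilon^{-5/2}$ lower bound for deterministic calibrated multiaccuracy. Huang et al. [9, 14] obtain faster online rates from structure in the conditional means, about which we assume nothing.

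Noarov and Roth [18] show that for means and unrestricted groups, deterministic predictors attain the optimal rate. Theorem 1.2 shows that this fails under bounded membership. Its upper bound uses their technique of restricting predictions to confidence regions before fixing the randomness, in the tradition of purification [6]. Lu, Noarov and Roth [17] prove a polynomial cost of determinism for the weaker notion of calibrated multiaccuracy.

## 2 Preliminaries

### 2.1 Notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subseteq[0,1]^q$ contains $q+1$ affinely independent points. Let $\mathcal G$ be a countable collection of measurable subsets of $\mathcal X$. It has *overlap at most $d$* if each $x$ belongs to at most $d$ of its members.

We write $\|\cdot\|$ for the sup norm. Constants $c,C>0$ may change from line to line. They, and the constants in asymptotic notation, depend only on $d$ and $\mathcal Y$.

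### 2.2 Notions of Validity

A *predictor* $h$ is a possibly randomized map from $\mathcal X$ to a finite subset of $\mathbb R^q$.

**Definition 2.1 (Multicalibration error).** For $S\subseteq\mathcal X$, let
$$\mathrm{Err}(h,S)=\sum_v\big\|\mathbb E\big[\mathbf 1_S(x)\,\mathbf 1[h(x)=v]\,(y-v)\big]\big\|,\qquad \mathrm{MC}(h)=\sup_{G\in\mathcal G}\mathrm{Err}(h,G).$$

**Definition 2.2 (Sample complexity).** $N(\varepsilon)$ is the least $T$ with the following property. For every $(\mathcal X,\mathcal G)$ of overlap at most $d$, there is a learner that, given $T$ independent samples from any $\mathcal D$, outputs $h$ with $\mathrm{MC}(h)\le\varepsilon$ with probability at least $2/3$. We define $N^{\det}(\varepsilon)$ by also requiring $h$ to be deterministic. Training may be randomized in both cases.

A *sign pattern* is a function $\sigma$ with values in $\{\pm e_1,\dots,\pm e_q\}$.

**Observation 2.1.** *We have $\mathrm{Err}(h,S)=\max_\sigma\mathbb E[\mathbf 1_S(x)\langle\sigma(v),y-v\rangle]$, where $v=h(x)$. In particular, $\mathrm{Err}(h,\cdot)$ is subadditive over disjoint unions.*

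**Remark 2.1 (Variances and classes).** For a scalar outcome $y\in[0,1]$, use the label $(y,y^2)$. Identify a mean and variance prediction $(\bar\mu,\bar m)\in[0,1]^2$ with $(\bar\mu,\bar m+\bar\mu^2)$. On any event, the error of this vector is within a factor of 3 of the larger of the mean error and the variance error, since $|a^2-b^2|\le2|a-b|$ on $[0,1]$. So the case $q=2$ covers mean-conditioned variance multicalibration, with errors summed over predicted values. For $q+1$ classes, use $\mathcal Y=\{0,e_1,\dots,e_q\}$. Euclidean projection onto the closed convex hull of $\mathcal Y$ makes all predictions feasible, and increases the error by a factor of at most $\sqrt q$.

## 3 Learning Randomized Predictors

### 3.1 An Outline of Our Approach

1. We sort each individual's groups by size, and treat each profile of sizes separately.
2. For each profile, we fix a schedule that says which groups partners must share in each round, and which grid they move to.
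3. We show how to round any fine-grained predictions along this schedule while adding little bias on the training sample. The rounding is a mixture of rules with short descriptions.
4. We learn fine-grained predictions that no such rule can distinguish from the labels, and we round them.

### 3.2 Sorting the Groups

Fix $\gamma=2^{-L}$ for an integer $L\ge1$, and let $\Lambda=\{0,\gamma,2\gamma,\dots,1\}^q$. We use independent *sorting* and *training* samples, each of size $T\ge20d/\gamma^2$.

In either sample, the variances of the group frequencies sum to at most $d/T$. So with probability at least $9/10$, both samples estimate the mass of every group within $\gamma$. Call this event $\mathcal E$.

Discard all groups with sorting frequency below $\gamma$. On $\mathcal E$, any predictor with values in $[0,1]^q$ has error at most $2\gamma$ on each of them. At most $d/\gamma$ groups remain. The *scale* of a remaining group is the power of two $m\in[1,1/\gamma]$ for which its sorting frequency lies in $(1/(2m),1/m]$. At most $2dm$ groups have scale $m$.

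Predict $0$ on points that lie in no remaining group. For any other $x$, list its remaining groups in order of nondecreasing scale, breaking ties in a fixed way. Repeat the last entry as needed to obtain a *list* $(G_0(x),\dots,G_D(x))$. Its *$j$-prefix* is $(G_0(x),\dots,G_j(x))$, and its *type* is the sequence of scales $\tau=(m_0,\dots,m_D)$. There are at most $(L+1)^d$ types. Write $\mathcal X_\tau$ for the points of type $\tau$.

Split each set $G\cap\mathcal X_\tau$ into *pieces* according to the first position $i$ at which $G$ occurs in the list.

**Observation 3.1.** *Within $\mathcal X_\tau$, membership in a piece at position $i$ is determined by the $i$-prefix. On $\mathcal E$, its mass and its training frequency are at most $3/m_i\le3/m_0$. If $h$ has error $O(\gamma)$ on every piece, then $\mathrm{MC}(h)=O(L^d\gamma)$ on $\mathcal E$.*

From now on we fix a type. Write $m_i=\gamma^{-a_i}$, so that $0\le a_1\le\dots\le a_D\le1$. Let $A_j=a_1+\dots+a_j$, with $A_0=0$. There are $O(m_0\gamma^{-A_j})$ possible $j$-prefixes.

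### 3.3 The Schedule

Round $k$ has a budget $B_k$, a level $j_k$ and a width $w_k$. Set $B_0=\kappa$. Whenever $B_k\ge0$, set
$$j_k=\max\{j\le D: A_j\le B_k\}.$$
If $j_0=D$, the schedule consists of round $0$ alone, with $w_0=2$. Otherwise it has rounds $0,\dots,q$, with
$$w_k=\gamma\, m_{j_k+1},\qquad B_{k+1}=B_k-(1-a_{j_k+1}).$$
The budgets and levels are nonincreasing. We must check that the budget does not run out.

**Lemma 3.1.** *If $j_0<D$, then $B_k\ge0$ for all $k\le q$. Consequently, in every round of either kind of schedule,*
$$\frac{m_1\cdots m_{j_k}}{w_0\cdots w_{k-1}}\le\gamma^{-\kappa}.\tag{1}$$

*Proof.* The left side of (1) equals $\gamma^{-(A_{j_k}+\kappa-B_k)}$, so it suffices to prove the first claim.

Suppose that $n\le q$ is the first index with $B_n<0$. Let $r_i$ count the rounds $k<n$ with $j_k+1=i$, and define
$$E_l=A_l+\sum_{i>l}r_i(1-a_i)-\kappa\qquad(0\le l\le D).$$
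Given $l$, let $k$ be the first round with $j_k<l$, or let $k=n$ if there is none. Then $E_l=A_l-B_k>0$. Increasing $r_D$ cannot decrease any $E_l$, so we may assume that $\sum_ir_i=q$. We will derive a contradiction by finding a positive combination of two of the $E_l$ that is at most zero.

Put $\rho=q/D$, $b_i=a_i-\rho/(1+\rho)$, and $P_l=\sum_{i\le l}(r_i-\rho)$. Then $P_0=P_D=0$. Since $\kappa=q/(1+\rho)$,
$$E_l=\sum_{i\le l}b_i-\sum_{i>l}b_ir_i-\frac{P_l}{1+\rho}.$$
Choose $j\in\{0,\dots,D\}$ such that $b_i\le0$ for $i\le j$ and $b_i>0$ for $i>j$. Let $s$ maximize $P_l$ over $0\le l\le j$, and let $t$ maximize it over $j\le l\le D$. Then $P_s,P_t\ge0$, and
$$E_s+\rho E_t=(1+\rho)\Big(\sum_{i\le s}b_i-\sum_{i>t}b_ir_i\Big)-\frac{P_s+\rho P_t}{1+\rho}-\sum_{s<i\le t}b_i(r_i-\rho).$$
The first two terms are at most zero. We split the last sum at $j$.

- For $s<i\le j$, the weights $-b_i$ are nonnegative and nonincreasing. The initial partial sums of $r_i-\rho$ are $P_i-P_s\le0$.
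- For $j<i\le t$, the weights $b_i$ are positive and nondecreasing. The final partial sums of $r_i-\rho$ are $P_t-P_{i-1}\ge0$.

Summation by parts gives $\sum b_i(r_i-\rho)\ge0$ on both ranges. Hence $E_s+\rho E_t\le0$, a contradiction. ∎

### 3.4 Rounding in Pairs

The *$w$-box* of a point $z$ is the integer vector $\lfloor z/w\rfloor$, which we identify with the set of points that share it. The *parity* of the box is this vector modulo 2.

**Lemma 3.2 (Pair move).** *Let $z,z'$ lie in different $w$-boxes of the same parity, and let $l$ be the first coordinate maximizing $|z_l-z'_l|$. There is a random move from $\{z,z'\}$ to the segment $[z,z']$ with the following properties.*

1. *Coordinate $l$ of the destination is a multiple of $w$.*
2. *From either starting point, the expected distance moved is at most $2w$.*
3. *If the starting point is uniform on $\{z,z'\}$, then its conditional expectation given the destination equals the destination.*

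*Proof.* The boxes differ by at least two in some coordinate, so $|z_l-z_l'|>w$. They therefore differ in coordinate $l$, and by parity they differ there by at least two. So at least two points of the segment satisfy property 1. Let $u$ be the one nearest to $z$, and $u'$ the one nearest to $z'$. Put
$$\alpha=\|u-z\|,\qquad \beta=\|u'-u\|,\qquad\alpha'=\|z'-u'\|.$$
Then $\alpha,\alpha'\le w\le\beta$. Move $z$ to $u'$ with probability $p$, and to $u$ otherwise. Move $z'$ to $u$ with probability $p'$, and to $u'$ otherwise. Here
$$p=\frac{\alpha'(\beta+\alpha'-\alpha)}{\beta(\alpha+\beta+\alpha')},\qquad 1-p=\frac{(\beta+\alpha')(\beta+\alpha-\alpha')}{\beta(\alpha+\beta+\alpha')},$$
and $p'$ is obtained by exchanging $\alpha$ and $\alpha'$. These quantities are nonnegative and satisfy
$$(1-p)\alpha=p'(\beta+\alpha'),\qquad(1-p')\alpha'=p(\beta+\alpha).$$
These two identities are property 3 at $u$ and at $u'$. The expected distance moved from $z$ is $(1-p)\alpha+(1-p')\alpha'\le2w$, and the same holds for $z'$. ∎

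The rounding procedure maintains a point $z\in\Lambda$ and an ordered set of *frozen* coordinates.

**Definition 3.1 (Cells and rules).** The *cell* of a run in round $k$ consists of the $j_k$-prefix of $x$, the ordered set of $k$ frozen coordinates, their values, and the parity of the $w_k$-box of $z$. A *rule* $\theta$ assigns to each possible cell an *exit value* in $\Lambda$, and a *partner* in $\Lambda$ that has the cell's frozen values and parity.

> **Algorithm 1: The rounding map $R_\theta(x,f)$**
>
> Start at $z=f\in\Lambda$ with no coordinate frozen. For $k=0,1,\dots$:
>
> 1. Look up the partner $z'$ and exit value $v$ of the current cell.
> 2. If $z$ and $z'$ have the same $w_k$-box, output $v$ and stop.
> 3. Otherwise, move $z$ as in Lemma 3.2 and freeze coordinate $l$. Round $z$ down to $\Lambda$.

Since $z$ and $z'$ agree on frozen coordinates, each move preserves them and freezes a new one. The algorithm therefore stops by round $q$, and in round $0$ if $j_0=D$. A coordinate frozen in round $i$ has at most $2/w_i$ possible values. By (1), the total number of cells is
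$$O(m_0\gamma^{-\kappa}).\tag{2}$$

Given points $(x_t,f_t)_{t\le T}$ with $f_t\in\Lambda$, we now define a random rule $\tilde\theta$, one round at a time. Consider a run started at $(x_t,f_t)$ for uniformly random $t$, ignoring it if $x_t\notin\mathcal X_\tau$. Suppose that the entries for rounds before $k$ have been defined. For a cell $c$ of round $k$, let $\pi_c$ be the law of $z$ conditional on reaching $c$. This law averages over $t$, the earlier entries and the earlier moves.

Draw the partner of $c$ from $\pi_c$, independently of all other entries. Let the exit value be the mean of $\pi_c$ conditioned on the partner's box, rounded down to $\Lambda$. Give unreachable cells arbitrary fixed entries.

**Lemma 3.3.** *Let $x_1,\dots,x_T$ be the training features and suppose that $\mathcal E$ holds. For every piece $S\subseteq\mathcal X_\tau$ and sign pattern $\sigma$,*
$$\mathbb E\big[\mathbf 1_S(x_t)\langle\sigma(v),f_t-v\rangle\big]\le7(q+1)\gamma,$$
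*where $t$ is uniform and $v=R_{\tilde\theta}(x_t,f_t)$.*

*Proof.* Telescope $f_t-v$ over the rounds. In round $k$, let $z$ be the current point. Let $\bar z$ be its destination or exit value before rounding down. Rounding down contributes at most $\gamma$ per round. It therefore suffices to show
$$\mathbb E\big[\mathbf 1_S(x_t)\langle\sigma(v),z-\bar z\rangle\big]\le6\gamma,\tag{3}$$
where runs that have already stopped contribute zero. Let $i$ be the position of $S$.

Suppose first that $i>j_k$. Conditional on $t$ and the run so far, the expected distance moved is at most $2w_k$. By Observation 3.1, the left side of (3) is at most $(3/m_i)\cdot2\gamma m_{j_k+1}\le6\gamma$.

Now suppose that $i\le j_k$. Let $Z$ record the cell, the point $\bar z$, whether the run stops, and any newly frozen coordinate. We claim that $\mathbb E[z\mid Z]=\bar z$. Given the cell $c$, the points $z$ and $z'$ are independent with law $\pi_c$.

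- If the run stops, condition also on their common box. Then $z$ has law $\pi_c$ conditioned on that box, whose mean is $\bar z$.
- If the run continues, condition also on the unordered pair $\{z,z'\}$. Then $z$ is uniform on this pair, and Lemma 3.2 applies.

This proves the claim. Membership in $S$ is determined by $Z$. Since later levels are at most $j_k$, the final output $v$ is a function of $Z$ and fresh randomness. So the left side of (3) is zero. ∎

### 3.5 An Existential Derivation of the Learner

It remains to choose the predictions $f_t$. We state the next lemma in a form that also serves Section 5.

A *test* $\xi$ consists of a piece $S_\xi\subseteq\mathcal X_\tau$, a vector function $g_\xi(x,f)$ and a scalar function $\ell_\xi(x,f,y)$. Both functions depend on $x$ only through its list, and both $\|g_\xi\|_1$ and $|\ell_\xi|$ are at most $\mathbf 1_{S_\xi}(x)$.

A *hint* for a list is an axis-parallel rectangle with corners in $\Lambda$ that contains the mean label conditional on that list. The whole cube is always a hint.

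**Lemma 3.4.** *Fix the sorting sample, a hint for each list, and a finite set $\Xi$ of tests. Let $T\ge2\ln(|\Xi|/\lambda)/(m_0\gamma^2)$. There is an online algorithm that draws $f_t$ from a distribution $Q_t(x_t)$ on the points of $\Lambda$ in the hint, with the following guarantee. Let $F(x)=\frac1T\sum_tQ_t(x)$. Outside an event of probability $2\lambda$, if $\mathcal E$ holds then every $\xi\in\Xi$ satisfies*
$$\frac1T\sum_t\langle g_\xi(x_t,f_t),y_t-f_t\rangle\le4\gamma,\tag{4}$$
$$\mathbb E_{(x,y)\sim\mathcal D,\,f\sim F(x)}[\ell_\xi(x,f,y)]\le\frac1T\sum_t\ell_\xi(x_t,f_t,y_t)+3\gamma.\tag{5}$$

*Proof.* Let $\eta=m_0\gamma/2\le1/2$, so that $\ln(|\Xi|/\lambda)/(\eta T)\le\gamma$. Define the surrogate loss $\Phi_t=\sum_\xi W_t^\xi$, where
$$W_t^\xi=\exp\sum_{s\le t}\Big(\eta\langle g_\xi(x_s,f_s),y_s-f_s\rangle-\eta^2\mathbf 1_{S_\xi}(x_s)\Big).$$
Let $H_t(f)=\sum_\xi W_{t-1}^\xi g_\xi(x_t,f)$, so that $\|H_t(f)\|_1\le\Phi_{t-1}$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$,
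$$\Phi_t\le\Phi_{t-1}+\eta\langle H_t(f_t),y_t-f_t\rangle.$$

Consider the zero-sum game with objective $\langle H_t(f),y-f\rangle$. The maximizer picks $y$ in the hint, and the minimizer picks a distribution over grid points $f$ in the hint. Against a known $y$, the nearest grid point achieves at most $\gamma\Phi_{t-1}$. The objective is affine in $y$, so the minimax theorem gives a distribution $Q_t(x_t)$ that achieves this bound against every $y$ in the hint. We choose it as a function of the history and the list.

Applying this at the conditional mean label gives $\mathbb E\Phi_T\le|\Xi|e^{\eta\gamma T}$. By Markov's inequality, with probability $1-\lambda$ the left side of (4) is, for all $\xi$, at most
$$\frac\eta T\sum_t\mathbf 1_{S_\xi}(x_t)+\gamma+\frac{\ln(|\Xi|/\lambda)}{\eta T}.$$
On $\mathcal E$ the first term is at most $3\gamma/2$. This proves (4).

For (5), fix $\xi$ and write $\ell_t=\ell_\xi(x_t,f_t,y_t)$. Let $\bar\ell_t$ be its expectation given the first $t-1$ examples and predictions. The average of the $\bar\ell_t$ is the left side of (5). The inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$ gives, by successive conditioning,
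$$\mathbb E\exp\Big(\eta\sum_t(\bar\ell_t-\ell_t)-\eta^2T\Pr[x\in S_\xi]\Big)\le1.$$
Markov's inequality and a union bound over $\Xi$ now yield (5). ∎

> **Algorithm 2: The learner**
>
> 1. Sort the groups as in Section 3.2.
> 2. For each type, run the algorithm of Lemma 3.4 on the training sample, with the whole cube as every hint. Use a test for each piece $S$, rule $\theta$ and sign pattern $\sigma$ on the exit values of $\theta$:
> $$g=\mathbf 1_S(x)\,\mathbb E[\sigma(v)],\qquad\ell=\mathbf 1_S(x)\,\mathbb E[\langle\sigma(v),y-v\rangle],\qquad\text{where }v=R_\theta(x,f).$$
> 3. Compute the law of $\tilde\theta$ from $(x_t,f_t)_{t\le T}$.
> 4. To predict on $x$ of this type, draw $f\sim F(x)$ and a fresh $\tilde\theta$, and output $R_{\tilde\theta}(x,f)$.

**Theorem 3.1.** *If $T\ge CL\gamma^{-2-\kappa}$, then with probability at least $2/3$, Algorithm 2 outputs $h$ with $\mathrm{MC}(h)=O(L^d\gamma)$.*

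*Proof.* Take $\lambda=(L+1)^{-d}/100$. A test is specified by a piece and at most $2q|\Lambda|^2$ choices per cell. By (2), $\ln(|\Xi|/\lambda)=O(m_0\gamma^{-\kappa}L)$. So Lemma 3.4 applies. With probability at least $2/3$, $\mathcal E$ holds and (4) and (5) hold for all types.

Fix a piece $S$ and a sign pattern $\sigma$. Apply (5) to the test $(S,\theta,\sigma)$, and write $y_t-v=(y_t-f_t)+(f_t-v)$. By (4), the first part contributes at most $4\gamma$. These bounds hold for all rules simultaneously, so we may average them over $\tilde\theta$ even though its law depends on the sample. After averaging, Lemma 3.3 bounds the second part by $7(q+1)\gamma$. Hence $\mathrm{Err}(h,S)\le7(q+2)\gamma$, and Observation 3.1 completes the proof. ∎

Taking $\gamma$ of order $c\,\varepsilon/\log^d(1/\varepsilon)$ proves the upper bound in Theorem 1.1.

## 4 Lower Bounds

### 4.1 An Outline of Our Approach

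Our hard collection consists of the whole population and $D$ partitions, each recording one digit of the mean. Calibration on the partitions forces the predictor to distinguish most feature vectors. Calibration on the whole population then forces it to estimate their means to accuracy $O(\varepsilon)$. Deterministic predictors can be forced to distinguish more feature vectors, because they cannot cancel a bias with a small fraction of a distant point.

### 4.2 The Hard Instances

Fix integers $b\ge b'\ge1$. A feature vector is a sequence $x=(x^1,\dots,x^D)$, with $x^j\in\{0,\dots,b-1\}^q$ for $j<D$ and $x^D\in\{0,\dots,b'-1\}^q$. It is uniform over the $K=(b^{D-1}b')^q$ possibilities. The groups are $\mathcal X$ and all sets $\{x:x^j=a\}$, so the overlap is at most $d$.

Choose $q+1$ affinely independent labels in $\mathcal Y$, and a cube $o+[-r,2r]^q$ in the interior of their convex hull. Each point of this cube is the mean of a unique distribution on those labels. The label probabilities are affine in the mean and bounded away from zero. So the KL divergence between the distributions with means $\mu$ and $\mu'$ is at most $C\|\mu-\mu'\|^2$.

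Let $\Delta=r\,b^{-(D-1)}/(4b')$ and $0<\delta\le\Delta/4$. For $\omega\in\{\pm1\}^{\mathcal X}$, give $x$ the conditional mean
$$\mu(x)=\mu^0(x)+\delta\omega_xe_1,\qquad\text{where}\quad\mu^0(x)=o+r\sum_{j<D}b^{-j}x^j+\Delta x^D.$$

The points $\mu^0(x)$ form a product set. Decode a prediction $v$ as the feature vector $\hat x(v)$ for which $\mu^0(\hat x(v))$ is nearest to $v$ in every coordinate, breaking ties in a fixed way. Define
$$\mathrm{miss}(h)=\Pr[\hat x(h(x))\ne x].$$

In coordinate $l$, the value $\mu^0_l(x)$ increases with the lexicographic order of the digits $(x_l^1,\dots,x_l^D)$. Distinct strings give values at least $\Delta$ apart, and at least $3b'\Delta$ apart if they differ before the last digit. Halving these gaps and subtracting $\delta$ gives the following.

**Observation 4.1.** *Suppose that the digits of $x$ and $\hat x(v)$ in coordinate $l$ first differ at position $j$. Then $\mu_l(x)-v_l$ has the sign of $x_l^j-\hat x_l^j(v)$. Its magnitude is at least $\Delta/4$, and at least $b'\Delta$ if $j<D$.*

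**Lemma 4.1.** *If $b'=b$, then every predictor satisfies*
$$\mathrm{miss}(h)\le Cb^{q+D}\,\mathrm{MC}(h).$$
*For any $b'\le b$, every deterministic predictor satisfies*
$$\mathrm{miss}(h)\le Cb^{D-1}\big(b^q+(b')^{q+1}\big)\mathrm{MC}(h).$$

*Proof.* For $n\in\{D-1,D\}$ and a coordinate $l$, define
$$\psi(x,v)=\sum_{j\le n}2^{n-j}\operatorname{sign}\big(x_l^j-\hat x_l^j(v)\big).$$
This is zero if the first $n$ digits agree. Otherwise it has magnitude at least one, and the sign of its first nonzero term. On each group of the $j$th partition, the $j$th term depends only on $v$. Each partition has at most $b^q$ groups, so with $v=h(x)$,
$$\mathbb E[\psi(x,v)(\mu_l(x)-v_l)]\le2^Db^q\,\mathrm{MC}(h).\tag{6}$$
Take $n=D$, apply Observation 4.1, and sum over $l$. This gives $\mathrm{miss}(h)\le Cb^q\mathrm{MC}(h)/\Delta$, which is the first claim.

Now let $h$ be deterministic. Call $x$ a *stray* if $x$ and $\hat x(h(x))$ differ before the last digit. By (6) with $n=D-1$, the fraction of strays is at most
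$$Cb^q\,\mathrm{MC}(h)/(b'\Delta)\le Cb^{q+D-1}\mathrm{MC}(h).$$

Intersect a level set of $h$ with a group of the last partition. The intersection contains at most one non-stray: the level determines its first $D-1$ digits, and the group determines the last. So the number of non-strays that share their intersection with another point is at most the number of strays.

Every other incorrectly decoded non-stray is alone in its intersection. It contributes at least $\Delta/(4K)$ to the error of one of the $(b')^q$ groups of the last partition. The fraction of such points is therefore at most $4(b')^q\mathrm{MC}(h)/\Delta$. Adding the three contributions proves the second claim. ∎

**Lemma 4.2.** *Let $\omega$ be uniformly random and $T\le cK/\delta^2$. For any learner, with probability greater than $1/3$,*
$$\mathrm{Err}(h,\mathcal X)\ge\delta\big(\tfrac18-\mathrm{miss}(h)\big).$$

*Proof.* Let $M_{zx}$ be the probability that $\hat x(h(x))=z$ on input $x$. Merge predictions with the same decoding, and keep only the first coordinate of the bias. This gives
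$$\mathrm{Err}(h,\mathcal X)\ge\frac1K\sum_{z\in\mathcal X}\Big|\delta\sum_xM_{zx}\omega_x-\nu_z\Big|,$$
where $M$ and $\nu$ are functions of $h$ alone.

Call $z$ *bad* if its absolute value in this sum is at least $\delta M_{zz}$. For fixed $h$ and fixed signs $(\omega_x)_{x\ne z}$, at least one of the two values of $\omega_z$ makes $z$ bad. The two corresponding sample distributions have KL divergence at most $CT\delta^2/K$. By Pinsker's inequality, their total variation distance is at most $1/10$ when $c$ is small. So each $z$ is bad with probability at least $(1-1/10)/2=0.45$.

It follows that at least $K/8$ points are bad with probability at least $(0.45-0.125)/0.875>1/3$. On that event, $\frac1K\sum_{z\text{ bad}}M_{zz}\ge\frac18-\mathrm{miss}(h)$. ∎

**Theorem 4.1.** *$N(\varepsilon)=\Omega(\varepsilon^{-2-\kappa})$ and $N^{\det}(\varepsilon)=\Omega(\varepsilon^{-2-\kappa_-})$.*

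*Proof.* Let $\varepsilon$ be small and set $\delta=16\varepsilon$.

- For randomized predictors, take $b=b'=\lfloor c\,\varepsilon^{-1/(q+D)}\rfloor$. Then $K=\Theta(\varepsilon^{-\kappa})$.
- For deterministic predictors, take $b=\lfloor c\,\varepsilon^{-1/(q+D-1)}\rfloor$ and $b'=\lfloor b^{q/(q+1)}\rfloor$. Then $K=\Theta(\varepsilon^{-\kappa_-})$.

In either case, a small enough $c$ ensures that $\delta\le\Delta/4$. By Lemma 4.1, it also ensures that $\mathrm{MC}(h)\le\varepsilon$ implies $\mathrm{miss}(h)\le1/32$. On the event of Lemma 4.2, this would give $\mathrm{Err}(h,\mathcal X)\ge3\varepsilon/2$, a contradiction. So every learner with at most $cK/\delta^2$ samples fails with probability greater than $1/3$ for some $\omega$. ∎

**Remark 4.1.** The disjoint union of these instances over all $b,b'$ still has overlap at most $d$. So a single infinite collection of groups witnesses the lower bounds for all small $\varepsilon$.

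## 5 Learning Deterministic Predictors

We now prove the upper bound in Theorem 1.2. In place of pair moves, we use a single level and give each box its own value within each prefix.

**Theorem 5.1.** *$N^{\det}(\varepsilon)=\tilde O(\varepsilon^{-2-\kappa_+})$.*

*Proof.* Let $K=\gamma^{-\kappa_+}$. Use four independent samples of size $T=\lceil CKL^2/\gamma^2\rceil$, the first two being the sorting and training samples. Keep $\lambda=(L+1)^{-d}/100$, and fix a type.

*Choosing a level.* We claim that either $A_D\le\kappa_+$, or some $j<D$ satisfies $A_j+q(1-a_{j+1})\le\kappa_+$. If there is no such $j$, then $U_j=q-\kappa_++A_j$ satisfies $a_{j+1}<U_j/q$, and so $U_{j+1}<(1+1/q)U_j$. Since $U_0=q(q/(q+1))^D$, we get $U_D<q$. This says that $A_D<\kappa_+$.

In the first case take $j=D$ and $w=2$. In the second, take that $j$ and $w=\gamma m_{j+1}$. The *class* of $(x,f)$ consists of the $j$-prefix of $x$ and the $w$-box of $f$. There are $O(m_0K)$ classes. A piece at position $i\le j$ meets only $O(m_0K/m_i)=O(K)$ of them.

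*Choosing hints.* There are at most $(d/\gamma)^d$ lists. Let $p_a$ and $\mu_a$ be the mass and mean label of list $a$. If $a$ occurs $n_a$ times in the third sample, take the cube of radius $\sqrt{CL/n_a}$ around its average label. Intersect it with $[0,1]^q$ and enlarge it to have corners in $\Lambda$. Use the whole cube if $n_a=0$.

By Hoeffding's inequality, a Chernoff bound and a union bound, the following holds with probability $0.99$: all these rectangles contain their $\mu_a$, and $n_a\ge Tp_a/2$ whenever $Tp_a\ge CL$. Each is then a hint of diameter at most $\delta_a+2\gamma$, where $\delta_a^2=O(L/(Tp_a))$. For lists with $Tp_a<CL$ this bound is trivial.

*Fixing the randomness.* Apply Lemma 3.4 with these hints. For every piece $S$ and sign pattern $\sigma$ on classes, use the test
$$g=\mathbf 1_S(x)\,\sigma(\mathrm{class}(x,f)),\qquad\ell=\langle g,y-f\rangle.$$
Here $\ln(|\Xi|/\lambda)=O(m_0KL)$. By (4) and (5), every test has population value at most $7\gamma$ under $F$.

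Draw one value $f(a)$ from $F$ independently for each list $a$. The population value of a test becomes $\sum_ap_a\langle g,\mu_a-f(a)\rangle$, summed over the lists in $S$. Truncating each inner product to $[-\delta_a,\delta_a]$ changes this sum by at most $2\gamma$. Moreover, $\sum_ap_a^2\delta_a^2=O(L/(m_0T))$. Hoeffding's inequality and a union bound show that, with probability $1-\lambda$, every test has value at most $12\gamma$ under the deterministic function $f$.

*Assigning values.* On each class $c$, predict the average $v_c$ of $f$ over the points of the fourth sample in that class. If there are none, use any point of $\Lambda$ in its box. Every piece $S$ then satisfies
$$\mathrm{Err}(h,S)\le12\gamma+\sum_c\big\|\mathbb E[\mathbf 1_S\mathbf 1_c(f-v_c)]\big\|.$$
If $S$ has position $i>j$, the sum is at most $3w/m_i\le3\gamma$.

Otherwise $S$ is a union of $O(K)$ classes. Writing $\hat{\mathbb E}$ for the average over the fourth sample, we have
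$$\mathbb E[\mathbf 1_c(f-v_c)]=(\mathbb E-\hat{\mathbb E})[\mathbf 1_cf]-v_c(\mathbb E-\hat{\mathbb E})[\mathbf 1_c].$$
The classes of all types are disjoint, so the squared norms of these vectors have expected sum $O(1/T)$. By Markov's inequality and Cauchy–Schwarz, with probability $0.99$ the sum for every such $S$ is $O(\sqrt{K/T})=O(\gamma)$.

The failure probabilities over all types total less than $1/3$. Observation 3.1 gives $\mathrm{MC}(h)=O(L^d\gamma)$, and we choose $\gamma$ as in Section 3. ∎

## References

1. P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
2. D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.
3. N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
4. N. Collina, J. Lu, G. Noarov and A. Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.
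5. N. Collina, J. Lu, G. Noarov and A. Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
6. A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Annals of Mathematical Statistics*, 1951.
7. C. Dwork, M. Kim, O. Reingold, G. Rothblum and G. Yona. Outcome indistinguishability. STOC, 2021.
8. J. Elton and T. Hill. Fusions of a probability distribution. *Annals of Probability*, 1992.
9. Z. Huang, J. Morgenstern, A. Roth and C. J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.
10. D. Fudenberg and D. Levine. An easier way to calibrate. *Games and Economic Behavior*, 1999.
11. I. Gibbs and R. Tibshirani. Sample-efficient omniprediction for proper losses. Preprint, 2025.
12. V. Gupta, C. Jung, G. Noarov, M. Pai and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. arXiv:2101.01739, 2021.
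13. Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
14. Z. Huang, J. Morgenstern, A. Roth and C. J. Zhang. Instance-adaptive online multiclass multicalibration. arXiv:2610.15954, 2026.
15. C. Jung, C. Lee, M. Pai, A. Roth and R. Vohra. Moment multicalibration for uncertainty estimation. COLT, 2021.
16. J. Lu, K. Balasubramanian, A. Podkopaev and S. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288, 2026.
17. J. Lu, G. Noarov and A. Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.
18. G. Noarov and A. Roth. Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557, 2026.
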